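\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}

\title{Minimax-optimal Learning of Nonparametric Thurstone Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rankings are needed to learn a random utility model when nothing is assumed about the utilities except their independence. The resulting laws on rankings of $n$ items form a set of dimension at least $(n-1)!$. We show that $\Theta(n^{5/2}\sqrt{\log n}/\epsilon^3)$ rankings are necessary and sufficient to learn such a law within total variation distance $\epsilon$, for every $\epsilon$ between $\sqrt{(\log n)/n}$ and a small constant. When each user ranks $k$ random items, $O(nk^{3/2}\sqrt{\log k}/\epsilon^3)$ users suffice. For small $\epsilon\ge\sqrt{k\log k}/n$, this is optimal up to a factor of order $\log(k/\epsilon)/\log k$. In contrast, a learner who sees the hidden utilities needs only $\Theta(nk/\epsilon^2)$ users. Thus rankings are polynomially less informative than utilities, which is not the case in the standard parametric models. The main tool is an inequality that reduces the distance between two ranking laws to one-dimensional interval censoring problems, one for each item.
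\end{abstract}

\section{Introduction}

A classical way to explain why people rank the same items differently is to give each item a random utility and let each person sort the items by a fresh draw of these utilities. The idea goes back to Thurstone \cite{Thurstone}, and its version with independent utilities underlies much of preference learning, discrete choice analysis and skill rating. The finite-sample theory is well developed when the utilities are shifts of a known noise distribution, such as the Gumbel or the Gaussian \cite{HOX,ShahTopology,VY}. This assumption is restrictive. It excludes a film that viewers either love or hate, a player who is less consistent than the others, and any cycle in the majority preferences. All of these become possible when each item has its own arbitrary utility distribution. The utility distributions then cannot be identified from rankings, but one can still try to learn the law of the ranking, which is what prediction requires.

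It is not obvious that this can be done with a reasonable amount of data. Turvey \cite{Turvey}, proving a conjecture of Babson et al.\ \cite{Babson}, showed that the ranking laws of $n$ independent utilities form a set of dimension $\sum_{j=2}^n\binom nj(j-1)!$. Counting parameters therefore barely improves on the $O(n!/\epsilon^2)$ samples that suffice for an arbitrary law on permutations. Our first aim is to find the true sample complexity under independence alone. Our second is to see how it depends on the length of the rankings when users rank only some of the items. Our third is to measure what is lost by observing rankings instead of the utilities themselves.

\paragraph*{Notation.}
We write $[n]=\{1,\ldots,n\}$ and use natural logarithms. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants. A law on the real line and its CDF share one symbol, so $F(x)$ is the CDF at a point and $F(I)$ is the mass of an interval. Total variation distance is $\TV$ and Kullback--Leibler divergence is $\KL$. We set $0/0=0$.

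\subsection{Problem setup}
There are $n$ items and $m$ users, and each user ranks $k$ items, where $2\le k\le n$.

\begin{definition}[Nonparametric Thurstone model]
A model is a tuple $F=(F_1,\ldots,F_n)$ of arbitrary probability laws on $\mathbb R$. To rank a set $S\subseteq[n]$, draw a utility $U_i\sim F_i$ and a tie-breaker $W_i$ uniform on $[0,1]$ for each $i\in S$, all independently, and list the items in decreasing lexicographic order of $(U_i,W_i)$. The law of this ranking is $P_F^S$, and $P_F=(P_F^S)_{|S|=k}$.
\end{definition}

Independently of the other users, user $j$ receives a uniformly random $k$-subset $S_j$ of $[n]$ and reports a ranking $\sigma_j\sim P_F^{S_j}$. An estimator sees the pairs $(S_j,\sigma_j)$ and outputs a family $\widehat P=(\widehat P^S)_{|S|=k}$ of ranking laws. The distance between two families is
\[
d_k(P,Q)=\binom nk^{-1}\sum_{|S|=k}\TV(P^S,Q^S).
\]
This is the total variation distance between the two laws of an observation $(S,\sigma)$. For $k=n$ it is the usual total variation distance between laws on permutations.

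\begin{definition}[Sample complexity]
Let $m_{\sf rank}(n,k,\epsilon)$ be the least $m$ for which some estimator satisfies $\Prob[d_k(\widehat P,P_F)>\epsilon]\le1/3$ for every model $F$. Define $m_{\sf oracle}(n,k,\epsilon)$ in the same way for estimators that also see the utilities and tie-breakers drawn by every user.
\end{definition}

\paragraph*{Summary of main results.}
Theorem~\ref{thm:oracle} shows that $m_{\sf oracle}$ is of order $nk/\epsilon^2$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for $\sqrt{k\log k}/n\le\epsilon\le c$,
\[
c\,\frac{nk^{3/2}\sqrt{\log k}}{\epsilon^3}\cdot\frac{\log k}{\log(k/\epsilon)}
\;\le\; m_{\sf rank}(n,k,\epsilon)\;\le\;
C\,\frac{nk^{3/2}\sqrt{\log k}}{\epsilon^3}.
\]
The two sides agree up to a constant when $1/\epsilon$ is at most a fixed power of $k$. For full rankings this covers the whole stated range. In the same range, and for every $k$, the metric entropy of the model is $\Theta(nk^{3/2}\sqrt{\log k}/\epsilon)$.

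\subsection{Related Work}
Most finite-sample guarantees for random utility models are parametric. Hajek, Oh and Xu \cite{HOX} prove a lower bound for Thurstone models with known noise by revealing the hidden utilities. They match it up to a logarithmic factor in the Plackett--Luce model with random item assignment. Shah et al.\ \cite{ShahTopology} obtain topology-dependent rates and find that ordinal and cardinal measurements have the same scaling. Choices of a single winner are treated in \cite{VY}, utilities from exponential families in \cite{APX}, and a context-dependent extension of Plackett--Luce in \cite{SRU}. Outside random utility models, the sample complexity of learning ranking laws has been studied for Mallows models, their block extension and their mixtures \cite{BFSZ,LM}.

Among nonparametric models, strong stochastic transitivity \cite{SBGW} concerns pairwise probabilities only. It does not cover independent utilities, which can be intransitive. Chierichetti, Kumar and Tomkins \cite{CKT} compress arbitrary random utility models while approximately preserving the law of the winner of each subset, a weaker requirement than preserving the law of the ranking. The work closest to our model is \cite{Babson,Turvey}, which concerns its exact geometry. We know of no earlier minimax bounds for it.

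Our proofs use several established ideas. Revealing utilities to bound the information in a ranking is the oracle argument of \cite{HOX}; for Theorem~\ref{thm:lower} we reveal all utilities but one. What remains is an interval censoring problem, where cube-root rates and logarithmic corrections from nearby inspection points are familiar \cite{GW}. Inequality \eqref{eq:energy} below is a form of the energy bound for the divergence operator on a product space \cite{DH}. We also use the entropy bound for monotone functions \cite{BS,VW}, Yatracos' estimator \cite{Yatracos,DL} and Assouad's method \cite{Tsybakov}.

\section{Main results}
We begin with the oracle, which serves as a benchmark, and then turn to rankings.

\subsection{Oracle bound}
When the pairs $(U_i,W_i)$ are revealed, let $\widehat F_i$ be the empirical law of the pairs seen for item $i$, chosen arbitrarily if the item was never assigned. Replacing each pair by its lexicographic rank among all revealed pairs turns $\widehat F$ into a nonparametric Thurstone model.

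\begin{theorem}\label{thm:oracle}
For every model $F$, we have $\E\, d_k(P_{\widehat F},P_F)\le\sqrt{20nk/m}$. Moreover, if $n\ge12$ and $0<\epsilon\le c$, then
\[
m_{\sf oracle}(n,k,\epsilon)=\Theta(nk/\epsilon^2).
\]
\end{theorem}

The estimator uses only the joint order of all $mk$ revealed utilities. The oracle's advantage over rankings therefore comes from comparing utilities across users, and it needs no numerical scale.

\paragraph*{Comparison to previous work}
Guo et al.\ \cite{GHTZ} show that a product of empirical marginals learns a product of $n$ laws, each on $s$ points, from $O(ns/\epsilon^2)$ samples. For continuous utilities this product stays at total variation distance one from the truth. Theorem~\ref{thm:oracle} with $k=n$ says that its ranking law nevertheless converges as if $s$ were $n$.

\subsection{Minimax lower bound}
Let $\calN(n,k,\epsilon)$ be the least number of models such that every model is within $d_k$-distance $\epsilon$ of one of them.

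\begin{theorem}\label{thm:lower}
If $\sqrt{k\log k}/n\le\epsilon\le c$, then
\[
m_{\sf rank}(n,k,\epsilon)\ge c\,\frac{n(k\log k)^{3/2}}{\epsilon^3\log(k/\epsilon)}
\qquad\text{and}\qquad
\log\calN(n,k,\epsilon)\ge c\,\frac{nk^{3/2}\sqrt{\log k}}{\epsilon}.
\]
\end{theorem}

The bound applies to every estimator, whether or not its output is a Thurstone model. In the hard instances, some items have constant utilities and divide the line into $\Theta(k)$ cells. Other items act as probes at known positions inside a random cell. The remaining items carry $L$ unknown bits in each cell, and a bit is visible only when a probe lands on it. Learning the bits takes of order $nL^3/\log L$ users, while getting a constant fraction of them wrong costs $\sqrt{k\log k}/L$ in total variation. Some lower limit on $\epsilon$ is necessary, since for fixed $n$ and $k$ the sample space is finite and the sample complexity eventually grows only as $\epsilon^{-2}$.

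\paragraph*{Comparison to previous work}
For parameter estimation in the Plackett--Luce model, the oracle bound is tight up to a logarithmic factor \cite{HOX}. Theorems~\ref{thm:oracle} and~\ref{thm:lower} show that in the nonparametric problem it is too small by a factor of $\sqrt k/\epsilon$, up to logarithms.

\subsection{Minimum distance upper bound}
Our estimator selects a model from a finite cover by the minimum distance method. Its guarantee also holds when the model is misspecified.

\begin{theorem}\label{thm:upper}
For all $2\le k\le n$ and $0<\epsilon\le1$,
\[
\log\calN(n,k,\epsilon)\le C\,\frac{nk^{3/2}\sqrt{\log k}}{\epsilon}.
\]
Furthermore, there is an estimator $\widetilde F$, based on the rankings alone, with the following property. If the users report $\sigma_j\sim Q^{S_j}$ for an arbitrary family $Q$, then
\[
\E\,d_k(P_{\widetilde F},Q)\le3\inf_F d_k(P_F,Q)+C\left(\frac{nk^{3/2}\sqrt{\log k}}{m}\right)^{1/3}.
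\]
In particular, $m_{\sf rank}(n,k,\epsilon)\le Cnk^{3/2}\sqrt{\log k}/\epsilon^3$.
\end{theorem}

A simpler approach would round each utility law to $M$ quantiles and take a union bound over the $\binom k2$ pairs in a ranking. That requires $M$ of order $k^2/\epsilon$. We need only $M$ of order $k^{3/2}\sqrt{\log k}/\epsilon$, because Lemma~\ref{lmm:comparison} lets the errors of different items add in squares.

When $k=n$, we have $\log(k/\epsilon)\le2\log n$ throughout the range of Theorem~\ref{thm:lower}. The three theorems therefore give the following.

\begin{corollary}\label{cor:full}
If $\sqrt{(\log n)/n}\le\epsilon\le c$, then
\[
m_{\sf rank}(n,n,\epsilon)=\Theta\!\left(\frac{n^{5/2}\sqrt{\log n}}{\epsilon^3}\right),
\qquad
m_{\sf oracle}(n,n,\epsilon)=\Theta\!\left(\frac{n^2}{\epsilon^2}\right).
\]
\end{corollary}

These results concern sample complexity. The estimator $\widetilde F$ searches an exponentially large cover, and we make no claim about efficient computation. We also do not determine the rate for $\epsilon<\sqrt{k\log k}/n$, or for a learner who chooses the subsets when $k<n$.

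\section{Proofs}
We start with two facts that are used more than once.

Call a model \emph{normalized} if $\frac1n\sum_iF_i$ is the uniform law on $(0,1)$. Each $F_i$ then has a density. Every model has the same ranking laws as a normalized one. To see this, let $\bar F=\frac1n\sum_iF_i$ and
\[
T(u,w)=\bar F(u-)+w\,[\bar F(u)-\bar F(u-)].
\]
If $U\sim\bar F$ and $W$ is an independent uniform variable, then $T(U,W)$ is uniform \cite{Ruschendorf}. Hence the laws of $T(U_i,W_i)$ form a normalized model. The map $T$ is nondecreasing in the lexicographic order, and independent variables with densities are almost surely distinct. So $T$ almost surely preserves the order of any finite collection of independent draws.

Next, let $U_1,\ldots,U_n$ be independent with values in a fixed interval $[U_-,U_+]$, and let $S$ be an independent uniform $k$-subset. Suppose the functions $\phi_i\ge0$ satisfy $\sum_{j=1}^n\E\,\phi_i(U_j,y)\le n\alpha$ for all $i$ and all $y\in[U_-,U_+]$. A given set of $q$ items lies in $S$ with probability at most $(k/n)^q$, so
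\begin{equation}\label{eq:count}
\E\sum_{i\in S}\;\sum_{j\in S\setminus\{i\}}\;\sum_{l\in(S\cup\{-,+\})\setminus\{i,j\}}\phi_i(U_j,U_l)\le(k^3+2k^2)\alpha\le2k^3\alpha .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oracle}}
The proof rests on a comparison inequality and a family of hard instances. Both are used again for the other theorems.

Fix a $k$-set $S$. For $i\in S$, let $F_i$ and $G_i$ be laws on $(0,1)$ such that $F_i+G_i$ and $F_j+G_j$ have no common atom when $i\ne j$. For $t\in(0,1)$, put
\[
\Delta_i=G_i-F_i,\qquad H_i=(1-t)F_i+tG_i,
\]
and draw $U_i\sim H_i$ independently. The points $U_j$, $j\in S\setminus\{i\}$, cut $(0,1)$ into $k$ open intervals, which we call the \emph{gaps} of $i$. Deleting one of these points merges two gaps into a \emph{double gap}. Let $\calJ_i$ consist of the $2k-1$ gaps and double gaps of $i$. It does not depend on $U_i$. For $\tau\ge0$, define
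\[
A_i(t)=\E\sum_{I\in\calJ_i}\frac{\Delta_i(I)^2}{\max\{H_i(I),\tau\}},
\qquad
B_i(t)=\E\sum_{I\in\calJ_i}|\Delta_i(I)|\,\ind{H_i(I)<\tau}.
\]

\begin{lemma}\label{lmm:comparison}
For every $\tau\ge0$,
\[
\TV(P_F^S,P_G^S)\le\frac12\int_0^1\bigg[\Big(5\sum_{i\in S}A_i(t)\Big)^{1/2}+2\sum_{i\in S}B_i(t)\bigg]dt .
\]
\end{lemma}

\begin{proof}
Fix $t$. Almost surely, no $U_j$ with $j\neq i$ is an atom of $H_i$. Let $J_i$ be the gap of $i$ containing $U_i$, and set $u_i=\Delta_i(J_i)/H_i(J_i)$. This variable is bounded, because $|\Delta_i(I)|\le H_i(I)/\min\{t,1-t\}$ for every $I$.

Let $f$ be a function of the ranking with $|f|\le1$. Its expectation is multilinear in the laws $H_i$. With the other utilities fixed, $f$ takes a constant value $f_{i,J}$ as $U_i$ ranges over a gap $J$. Hence
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\E f=\sum_i\E\sum_{\text{gaps }J\text{ of }i}f_{i,J}\,\Delta_i(J)=\E\Big[f\sum_iu_i\Big]\le\E\Big|\sum_iu_i\Big| .
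\end{equation}

Let $\E_i$ denote integration over $U_i$ alone, and let $D_i=\mathrm{Id}-\E_i$. The operators $D_i$ are commuting orthogonal projections on $L^2$. Since $\E_iu_i=\sum_J\Delta_i(J)=0$, we have $u_i=D_iu_i$. Put
\[
\psi_i(I)=\frac{\Delta_i(I)}{\max\{H_i(I),\tau\}},\qquad w_i=\psi_i(J_i).
\]
Then $u_i=D_iw_i+D_i(u_i-w_i)$, and
\begin{equation}\label{eq:remainder}
\E|D_i(u_i-w_i)|\le2\,\E|u_i-w_i|\le2B_i(t).
\end{equation}
For $i\ne j$, commutativity gives
\[
\langle D_iw_i,D_jw_j\rangle=\langle D_jw_i,D_iw_j\rangle\le\tfrac12\big(\|D_jw_i\|_2^2+\|D_iw_j\|_2^2\big).
\]
Therefore
\begin{equation}\label{eq:energy}
\Big\|\sum_iD_iw_i\Big\|_2^2\le\sum_i\Big(\|w_i\|_2^2+\sum_{j\ne i}\|D_jw_i\|_2^2\Big).
\end{equation}

Let $w_i^{(j)}$ be $w_i$ recomputed with item $j$ deleted. It does not depend on $U_j$, so $\|D_jw_i\|_2\le\|w_i-w_i^{(j)}\|_2$. We have $w_i^{(j)}=w_i$ unless $U_j$ is an endpoint of $J_i$. There are at most two such $j$, and for them $w_i^{(j)}$ is the value of $\psi_i$ on distinct double gaps containing $U_i$. Using $(a-b)^2\le2a^2+2b^2$, we get
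\[
w_i^2+\sum_{j\ne i}\big(w_i-w_i^{(j)}\big)^2\le5\sum_{I\in\calJ_i}\psi_i(I)^2\,\ind{U_i\in I}.
\]
Integrating first over $U_i$ shows that the right side has expectation at most $5A_i(t)$. By \eqref{eq:remainder} and \eqref{eq:energy}, the right side of \eqref{eq:derivative} is thus at most $(5\sum_iA_i(t))^{1/2}+2\sum_iB_i(t)$. Integrating over $t$ and maximizing over $f$ bounds $2\,\TV(P_F^S,P_G^S)$ as claimed.
\end{proof}

The next lemma bounds the distance between product laws from below; see \cite{Kontorovich} for related bounds.

\begin{lemma}\label{lmm:product}
Let $P$ and $Q$ be finite products of laws, and write the likelihood ratio of coordinate $z$ as $dQ_z/dP_z=1+X_z$. Suppose $|X_z|\le\beta$ for all $z$, and let $V=\sum_z\E_PX_z^2$. If $\beta^2\le\min\{V,1/2\}$, then $\TV(P,Q)\ge\min\{\sqrt V,1\}/8$.
\end{lemma}

\begin{proof}
First suppose $V\le1$. Put $Z=\prod_z(1+X_z)-1$ and $X=\sum_zX_z$. Under $P$ the $X_z$ are independent and centered, so
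\[
\E[ZX]=V,\qquad \E Z^2\le e^V-1\le2V,\qquad \E X^4\le3V^2+\beta^2V\le4V^2.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
V^2\le\E|Z|\cdot\E[|Z|X^2]\le2\,\TV(P,Q)\cdot\sqrt{2V}\cdot2V.
\]
Thus $\TV(P,Q)\ge\sqrt{V/32}$. If $V>1$, discard coordinates one at a time until $V\in(1/2,1]$, and apply the bound just proved.
\end{proof}

We now construct the hard instances. Let $n\ge12$ and $r=\lfloor n/3\rfloor\ge n/4$. Let $k_0\ge16$ be a large absolute constant, and put $K=\lfloor k/6\rfloor$ if $k\ge k_0$ and $K=1$ otherwise. Fix an integer $L$ with $2\le L\le r/2$ and a number $\gamma\in(0,1/2]$. The \emph{cells} are the intervals $(z-1,z)$, $z\in[K]$. Each is divided into $L$ \emph{bins} of length $1/L$. There are three kinds of items.
\begin{itemize}
\item \emph{Targets.} There are $r$ of these, governed by $\omega\in\{\pm1\}^{[r]\times[K]\times[L]}$. On bin $\ell$ of cell $z$, target $i$ has density $(1+\gamma\omega_{iz\ell})/K$ on the left half and $(1-\gamma\omega_{iz\ell})/K$ on the right half.
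\item \emph{Probes.} For each \emph{position} $a\in[2L-1]$ there are $g=\lfloor r/(2L)\rfloor\ge r/(4L)$ probes. Each has utility $z-1+a/(2L)$, with $z$ uniform on $[K]$.
\item \emph{Markers.} The remaining items, at least $r$ in number, have constant utilities in $\{0,\ldots,K\}$. Each value is given to at least $\lfloor r/(K+1)\rfloor$ of them.
\end{itemize}
Write $P_\omega$ for the resulting family of ranking laws, and $R=rKL$ for the number of bits in $\omega$.

\begin{lemma}\label{lmm:separation}
There is an absolute constant $c_1\in(0,1/3]$ such that the following holds whenever $\omega$ and $\omega'$ differ in at least $R/10$ bits.
\begin{enumerate}
\item[(a)] If $L=2$ and $\gamma\le1/(2\sqrt k)$, then $d_k(P_\omega,P_{\omega'})\ge c_1\gamma\sqrt k$.
\item[(b)] If $\gamma=1/2$ and $L\ge2\sqrt{k\log k}$, then $d_k(P_\omega,P_{\omega'})\ge c_1\sqrt{k\log k}/L$.
\end{enumerate}
\end{lemma}

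\begin{proof}
Given that target $i$ falls in cell $z$, it lies below position $a$ of that cell with probability
\begin{equation}\label{eq:cdf}
\frac a{2L}\quad\text{if $a$ is even},\qquad\frac{a+\gamma\omega_{iz\ell}}{2L}\quad\text{if }a=2\ell-1.
\end{equation}

\noindent{\bf Case $k<k_0$}: Here $K=1$. Each differing bit gives $g$ target--probe pairs whose comparison probabilities differ by $\gamma/L$. Restricting a ranking to a random pair of its items shows that $d_k\ge d_2$. Hence
\[
d_k(P_\omega,P_{\omega'})\ge\binom n2^{-1}\frac{R}{10}\cdot\frac{g\gamma}L\ge\frac{c\gamma}L,
\]
which proves both claims because $k$ is bounded.

\medskip\noindent{\bf Case $k\ge k_0$}: The constants in this case do not depend on $k_0$. Call an odd integer $s$ \emph{admissible} if $Lk^{-1/4}\le s\le L/2$, and let $\Lambda$ be the sum of $1/s$ over admissible $s$. In (a), $\Lambda=1$. In (b), $Lk^{-1/4}\ge1$, so $\Lambda\ge\frac12\log(k^{1/4}/6)\ge\frac1{10}\log k\ge1$ when $k_0$ is large. It is therefore enough to show that
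\begin{equation}\label{eq:goal}
d_k(P_\omega,P_{\omega'})\ge c\min\{1,\gamma\sqrt{k\Lambda}/L\}.
\end{equation}

An \emph{admissible triple} consists of a target, a probe at an odd position $2\ell-1$, and a probe at an even position, where the distance $s$ between the two positions is admissible. Consider one user with item set $S$. Call cell $z$ \emph{good} if $S$ contains markers at both $z-1$ and $z$, and the items of $S$ that fall in the cell form an admissible triple. Let $\calC$ record the good cells and their occupants. For a good cell $z$, let $Y_z$ indicate that its target is ranked between its two probes. The markers make both $\calC$ and $(Y_z)$ functions of the observation $(S,\sigma)$.

Every target gives mass $1/K$ to each cell, so the law of $\calC$ does not depend on $\omega$. Condition on $S$ and on the cell of every target and probe. By \eqref{eq:cdf}, the $Y_z$ are then independent Bernoulli variables with means
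\[
p_z=\frac{s\pm\gamma\omega_{iz\ell}}{2L}\in\Big[\frac s{4L},\frac{3s}{4L}\Big]\subset\Big(0,\frac12\Big),
\]
where $i$, $\ell$, $s$ and the sign are determined by $\calC$. The same is therefore true given $\calC$ alone. Passing to $\omega'$ changes $p_z$ by $\gamma/L$ if the bit $(i,z,\ell)$ differs, and leaves it unchanged otherwise. Give the pair (cell $z$, triple) the \emph{weight} $\gamma^2/(Ls)$ in the first case and zero in the second. Let $\Xi$ be the total weight of the good cells with their occupants. In the notation of Lemma~\ref{lmm:product}, the two conditional laws of $(Y_z)$ satisfy
\begin{equation}\label{eq:betaV}
|X_z|\le\frac{4\gamma}s\le\beta:=\frac{4\gamma k^{1/4}}L,\qquad V\ge\Xi .
\end{equation}

We bound $\Xi$ from below by the second moment method. Put $\eta=k/(nK)$. The probability that a given cell is good with a given admissible triple is at most $\eta^3$. For two distinct cells, each with a given triple, the joint probability is at most $\eta^6$, since the triples must be disjoint.

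The first of these probabilities is also at least $c\eta^3$. Indeed, the triple lies in $S$ with probability at least $c(k/n)^3$. Given this, draw the other $k-3$ items of $S$ in two batches, each of size at least $k/3$. Since $K+1\le k/4$, each marker value is shared by at least $n/(2k)$ items. The first batch thus contains a marker at $z-1$ with probability at least $1-e^{-1/6}$. Given the first batch, $S$ contains a marker at $z$ with at least the same probability. Finally, the triple falls in the cell with probability $K^{-3}$, and all other items of $S$ avoid the cell with probability at least $(1-1/K)^k\ge c$.

Let $\mu$ be $\eta^3$ times the sum of the weights of all pairs (cell, admissible triple). Each differing bit and each admissible $s$ give at least $g^2$ triples, so
\[
\mu\ge\eta^3\cdot\frac R{10}\cdot\frac{g^2\gamma^2\Lambda}L\ge c\,\frac{\gamma^2k\Lambda}{L^2}.
\]
Every weight is at most $\gamma^2k^{1/4}/L^2$, which is at most $\mu$ when $k_0$ is large. A cell is good with at most one triple, so the probability bounds give $\E\,\Xi\ge c\mu$ and $\E\,\Xi^2\le2\mu^2$. By the Paley--Zygmund inequality, with probability at least $c$ we have $\Xi\ge c\gamma^2k\Lambda/L^2$.

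In both (a) and (b), $\gamma\sqrt k/L\le1$. On the event just described, $\beta^2=16\gamma^2\sqrt k/L^2$ is therefore at most $\min\{\Xi,1/2\}$ when $k_0$ is large. Applying Lemma~\ref{lmm:product} with \eqref{eq:betaV} and averaging over $\calC$ proves \eqref{eq:goal}.
\end{proof}

We use Lemma~\ref{lmm:separation} through Assouad's method. Suppose it gives a separation of at least $3\epsilon$, and some estimator has error at most $\epsilon$ with probability at least $2/3$ for every $\omega$. Let $\widehat\omega$ minimize $d_k(\widehat P,P_{\widehat\omega})$. When the error is at most $\epsilon$, fewer than $R/10$ bits of $\widehat\omega$ are wrong. So the expected fraction of wrong bits is at most $\frac23\cdot\frac1{10}+\frac13=0.4$.

On the other hand, consider the $\KL$ divergence between one user's data under $\omega$ and under $\omega$ with one bit flipped. Let $\kappa$ be its average over all $\omega$ and all $R$ bits. For uniform $\omega$, the two-point testing bound, Pinsker's inequality and Jensen's inequality show that the expected fraction of wrong bits is at least $\frac12(1-\sqrt{m\kappa/2})$. Hence
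\begin{equation}\label{eq:assouad}
m\ge0.08/\kappa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The estimator depends only on the joint order of the revealed pairs. We may thus assume that $F$ is normalized and that $\widehat F_i$ is the empirical law of the utilities of item $i$. Condition on $S_1,\ldots,S_m$, and let $N_i$ be the number of users who rank $i$.

Fix $S$ with $N_i\ge1$ for all $i\in S$, and apply Lemma~\ref{lmm:comparison} with $G=\widehat F$ and $\tau=0$. The condition on atoms holds almost surely. For a fixed interval $I$, we have $\E\,\Delta_i(I)^2\le F_i(I)/N_i$ and $H_i(I)\ge(1-t)F_i(I)$. The collection $\calJ_i$ is built from the other items, so it is independent of $\widehat F_i$. Hence $\E A_i(t)\le2k/((1-t)N_i)$, and $B_i(t)=0$. By Jensen's inequality,
\[
\E\,\TV(P_F^S,P_{\widehat F}^S)\le\Big(10k\sum_{i\in S}\frac1{N_i}\Big)^{1/2}\le\Big(20k\sum_{i\in S}\frac1{N_i+1}\Big)^{1/2}.
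\]
The last expression exceeds one if some $N_i=0$, so it is a valid bound in that case too. Since $N_i$ is binomial with parameters $m$ and $k/n$, we have $\E[1/(N_i+1)]\le n/(mk)$. This proves the first claim. Markov's inequality then gives $m_{\sf oracle}\le Cnk/\epsilon^2$.

For the converse, take $L=2$ and $\gamma=3\epsilon/(c_1\sqrt k)$. If $\epsilon\le c_1/6$, Lemma~\ref{lmm:separation}(a) gives separation $3\epsilon$. Flipping a bit changes one target's density by $2\gamma/K$ on one bin, and that density is at least $1/(2K)$. The target is assigned to a user with probability $k/n$. Bounding $\KL$ by the $\chi^2$ divergence and using $K\ge ck$, we get
\[
\kappa\le\frac kn\cdot\frac{8\gamma^2}{KL}\le\frac{C\gamma^2}n.
\]
Now \eqref{eq:assouad} gives $m_{\sf oracle}\ge cnk/\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Use the same construction with
\[
\gamma=\frac12,\qquad L=\Big\lfloor\frac{c_1\sqrt{k\log k}}{3\epsilon}\Big\rfloor .
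\]
If the constant in the assumption $\epsilon\le c$ is small enough, then $n\ge12$ and $L\ge2\sqrt{k\log k}$. The lower limit on $\epsilon$ gives $L\le n/9\le r/2$. Thus Lemma~\ref{lmm:separation}(b) gives separation $3\epsilon$.

By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, there are at least $2^{R/8}$ vectors $\omega$ at pairwise Hamming distance at least $R/8$. No ball of radius $\epsilon$ contains two of the corresponding families. Hence $\log\calN\ge cR\ge cnkL$, which is the claimed entropy bound.

It remains to bound $\kappa$ when only rankings are observed. Flip a bit of target $i$, and let $\Delta$ be the resulting change in its law $F_i$. Nothing changes if $i\notin S$. If $i\in S$, reveal all tie-breakers and the utilities of all other items in $S$. These utilities cut $[0,K]$ into gaps, and we also reveal which gap contains $U_i$. The ranking is a function of the revealed data. By data processing and the $\chi^2$ bound, the divergence given $S$ is at most
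\[
\E\sum_{\text{gaps }J}\frac{\Delta(J)^2}{|J|/(2K)},
\]
where $|J|$ is the length of $J$. Since $|\Delta(J)|\le\min\{|J|,1/L\}/K$, each term is at most
\[
\frac2{KL^2}\cdot\frac1{\max\{|J|,1/L\}}.
\]
Moreover, $\Delta(J)=0$ unless an endpoint of $J$ lies in the interior of the flipped bin. A point is interior to at most one bin, and an integer is interior to none. Summing over all $R$ bits and averaging over $S$ therefore gives at most $2/(KL^2)$ times the left side of \eqref{eq:count}, with $[U_-,U_+]=[0,K]$ and
\[
\phi_i(x,y)=\frac{\ind{x\notin\mathbb Z}}{\max\{|x-y|,1/L\}}.
\]

A half-open interval of length $1/L$ receives total mass at most $3r/(2KL)$ from the targets and at most $2g/K\le r/(KL)$ from the probes. Together this is at most $n/(KL)$. Markers do not contribute to $\phi_i$ as a first argument. Splitting the line into such intervals on either side of $y$ gives
\[
\sum_{j=1}^n\E\,\phi_i(U_j,y)\le\frac{2n}{KL}\sum_{q=0}^{KL}\frac L{\max\{q,1\}}\le\frac{Cn\log(KL)}K.
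\]
We can thus take $\alpha=C\log(KL)/K$ in \eqref{eq:count}. Since $ck\le K\le k\le L^2$,
\[
\kappa\le\frac1{rKL}\cdot\frac2{KL^2}\cdot2k^3\alpha\le\frac{C\log L}{nL^3}.
\]
By \eqref{eq:assouad}, $m_{\sf rank}\ge cnL^3/\log L$. The theorem follows because $c\sqrt{k\log k}/\epsilon\le L\le k/\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The denominators in Lemma~\ref{lmm:comparison} are masses of intervals. We therefore need to approximate each CDF so that the error on any interval is proportional to the mass of that interval. The next lemma does this at only a constant-factor cost in entropy. It uses the following classical fact (\cite{BS}; see \cite[Theorem 2.7.5]{VW}). For $0<\delta\le1$, the nondecreasing functions from $[0,1]$ to $[0,1]$ can be partitioned into at most $e^{C/\delta}$ sets of diameter at most $\delta$ in $L^2[0,1]$.

\begin{lemma}\label{lmm:partition}
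For every integer $M\ge1$, the continuous CDFs of laws on $[0,1]$ can be partitioned into at most $e^{CM}$ classes with the following property. If $F$ and $G$ are in the same class and $H$ is a convex combination of them, then for all $y\in[0,1]$, $\rho\ge1/M$ and $p\in\{1,2\}$,
\[
\int_0^1|F(x)-G(x)|^p\,\ind{|H(x)-H(y)|\le\rho}\,dx\le\frac{9\rho}{M^p}.
\]
\end{lemma}

\begin{proof}
First classify $F$ by the nondecreasing sequence $a_b=\lfloor MF(b/M)\rfloor$, $b=0,\ldots,M$. It runs from $0$ to $M$, so there are at most $4^M$ possibilities. Call the column $[(b-1)/M,b/M]$ \emph{steep} if $a_b>a_{b-1}$, and \emph{flat} otherwise. A \emph{block} is either one steep column or a maximal run of flat columns.

For a block $B=[b/M,b'/M]$, put $w=b'-b$ and $h=a_{b'}-a_b+1$. On $B$, the values of $F$ lie in $[a_b/M,(a_b+h)/M]$. Either $w=1$ or $h=1$, so $wh=w+h-1$, and the sum of $wh$ over all blocks is $2M$. Rescale each block and its range to the unit square, and refine the classification using the fact above with $\delta=1/(wh)$. The total number of classes is at most $4^Me^{2CM}$. If $F$ and $G$ are in the same class, then on every block
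\[
\int_B(F-G)^2\le\frac wM\Big(\frac hM\Big)^2\frac1{(wh)^2}=\frac1{wM^3},
\qquad
\int_B|F-G|\le\Big(\frac wM\cdot\frac1{wM^3}\Big)^{1/2}=\frac1{M^2}.
\]
So each block contributes at most $M^{-p-1}$ to the integral.

The set $I=\{x:|H(x)-H(y)|\le\rho\}$ is an interval on which $H$ increases by at most $2\rho$. Also $\lfloor MH(b/M)\rfloor=a_b$ for all $b$, since this holds for both $F$ and $G$. Hence $I$ contains at most $2\rho M+1$ steep columns. No two flat blocks are adjacent, so $I$ contains at most $4\rho M+3$ blocks, and it overlaps at most two more. Finally, $4\rho M+5\le9\rho M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M\ge k^{3/2}$ be an integer, and put $\tau=k^{-3/2}\ge1/M$. Call two normalized models $F$ and $G$ equivalent if $F_i$ and $G_i$ are in the same class of Lemma~\ref{lmm:partition} for every $i$. There are at most $e^{CnM}$ equivalence classes. We bound their diameter.

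Let $F$ and $G$ be equivalent, fix $t\in(0,1)$, and use the notation of Lemma~\ref{lmm:comparison}. Both models are normalized, so $\sum_jH_j$ is $n$ times the uniform law. Write $\Delta_i(x)=G_i(x)-F_i(x)$, which vanishes at $0$ and $1$, and define
\[
\phi_i^A(x,y)=\frac{\Delta_i(x)^2}{\max\{|H_i(x)-H_i(y)|,\tau\}},
\qquad
\phi_i^B(x,y)=|\Delta_i(x)|\,\ind{|H_i(x)-H_i(y)|\le\tau}.
\]
An interval $I=(x,y)\in\calJ_i$ has $\Delta_i(I)=\Delta_i(y)-\Delta_i(x)$, and its endpoints belong to $\{0,1\}\cup\{U_j:j\in S\setminus\{i\}\}$. Enlarge the sums over $\calJ_i$ to all pairs of such endpoints. For uniform $S$, the mean of $\sum_{i\in S}A_i(t)$ is then at most twice the left side of \eqref{eq:count} for $\phi^A$. The mean of $\sum_{i\in S}B_i(t)$ is at most the left side of \eqref{eq:count} for $\phi^B$.

By Lemma~\ref{lmm:partition}, $\int_0^1\phi_i^B(x,y)\,dx\le9\tau/M$. The same lemma, with the identity $1/\max\{v,\tau\}=\int_\tau^\infty\rho^{-2}\ind{v\le\rho}\,d\rho$, gives
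\[
\int_0^1\phi_i^A(x,y)\,dx\le\int_\tau^\infty\frac{9\min\{\rho,1\}}{M^2\rho^2}\,d\rho=\frac{9\,(1+\log(1/\tau))}{M^2}.
\]
Because $\sum_jH_j$ is $n$ times the uniform law, these two bounds are valid choices of $\alpha$ in \eqref{eq:count}. Averaging Lemma~\ref{lmm:comparison} over $S$ and using Jensen's inequality, we obtain
\[
d_k(P_F,P_G)\le\frac12\left[\frac{\sqrt{180\,k^3(1+\log(1/\tau))}}M+\frac{36k^3\tau}M\right]\le\frac{Ck^{3/2}\sqrt{\log k}}M .
\]
Take $M=\lceil Ck^{3/2}\sqrt{\log k}/\epsilon\rceil$ with $C$ large, and choose one model from each equivalence class. This is an $\epsilon$-cover of the claimed size.

For the estimator we use the minimum distance guarantee (\cite{Yatracos}; see \cite[Chapters 6 and 7]{DL}). Given $N$ candidate laws and $m$ independent samples from any law, one can select a candidate whose expected total variation error is at most three times that of the best candidate, plus $C\sqrt{\log(2N)/m}$. Apply this to the laws of $(S,\sigma)$ under a $\delta$-cover. The selected model satisfies
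\[
\E\,d_k(P_{\widetilde F},Q)\le3\inf_Fd_k(P_F,Q)+3\delta+C\left(\frac{nk^{3/2}\sqrt{\log k}}{\delta m}\right)^{1/2}.
\]
Choose $\delta=(nk^{3/2}\sqrt{\log k}/m)^{1/3}$; if this exceeds one, the claimed risk bound is trivial. The bound on $m_{\sf rank}$ follows from Markov's inequality.
\end{proof}

\end{document}
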